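# Compare with the Midpoint Reward: A Short Proof of the Single-Policy Coverage Guarantee for Preference Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ge (2026, Theorem 3.4.3) showed that a coverage-penalized form of preference finetuning competes with every policy that the offline data cover well. Their proof uses four lemmas, including a quoted Hellinger-distance bound for maximum likelihood estimation. We give a short, self-contained proof with one lemma. If a wrong reward fits the labels at least as well as the true reward, then the average of the two fits better by a factor that does not depend on the labels. Since likelihoods sum to one, this is unlikely when the two rewards are far apart. One application of the Cauchy–Schwarz inequality then bounds the performance gap. The argument proves the full theorem and lowers its constant from $(1+e^R)^2$ to $4\cosh(R/2)$, where $R$ bounds the rewards.

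## 1. Introduction

Large language models are often finetuned on a fixed set of pairwise preferences. Such data say little about rare responses, so an optimizer may choose a response whose reward has been overestimated. A single-policy coverage guarantee limits this damage: the loss against a comparator depends only on how well the data cover that comparator. Wang and Ge (2026) proved a guarantee of this kind in their study of automated responses to online reviews.

Their proof has three sources of complexity. *First*, it quotes a general theorem that controls the fitted preference probabilities in Hellinger distance. *Second*, it must return from that distance to rewards, which takes a comparison of statistical distances and an inversion of the sigmoid. *Third*, it transfers the reward error to the learned policy and to the comparator separately.

We replace the first two steps by a comparison with the midpoint reward, and the third by a single signed weight. The whole proof is in Appendices A-1 and A-2.

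## 2. LITERATURE REVIEW

### 2.1 Single-Policy Coverage

The coverage coefficient $\mathbb E_\pi[1/\pi_{\rm ref}]$ comes from offline contextual bandits (Gabbianelli et al. 2024, L. Wang et al. 2024). For preference data, the closest predecessor of Wang and Ge's theorem is Theorem 3.1 of Huang et al. (2024), which has the same three-term form for a $\chi^2$ penalty. Zhou et al. (2025) and Viano et al. (2026) extend that approach to other losses and other feedback. We retain its overall plan: bound the mean squared reward error, change measure, and let the penalty absorb the coverage of the learned policy.

### 2.2 Maximum Likelihood Reward Estimation

Huang et al. (2024) and Wang and Ge (2026) start from the Hellinger bound for maximum likelihood (van de Geer 2000, Agarwal et al. 2020). Other routes have been used in related problems. Wu et al. (2026) combine an in-sample estimate with multiplicative Chernoff bounds. Ren and Xie (2026) concentrate the log-likelihood ratio around its mean. Pukdee et al. (2026) use strong convexity of the population loss. Each route controls an intermediate quantity and then converts it into population reward error. In our proof that error appears directly in the exponent of the failure probability.

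### 2.3 Geometric Means of Likelihoods

The ideas behind our lemma are classical. Bounding a testing error by a geometric mean of likelihoods is the Bhattacharyya bound (Chernoff 1952, Kailath 1967). Together with a union bound, it also underlies the usual proof of the Hellinger bound. In an exponential family, this geometric mean is proportional to the likelihood at the midpoint parameter (see Nielsen and Boltz 2011). The quantity $4\cosh^2(R/2)$ is the flatness constant of the logistic link in Davenport et al. (2014). Our contribution is to use the explicit form of the midpoint relation to shorten the proof of the coverage guarantee.

## 3. SINGLE-POLICY COVERAGE THROUGH THE MIDPOINT REWARD

### 3.1 Overview

Table 1 matches each task in the original proof with its replacement.

Table 1. The two proofs, task by task.

| Task | Wang and Ge (2026) | This paper |
|---|---|---|
| Rule out inaccurate models | Quoted Hellinger bound (Lemma A-13-4) | The midpoint likelihood sums to one; union bound |
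| Express the error in rewards | Cauchy–Schwarz between two distances, then the mean value theorem (Lemmas A-13-3, A-13-1) | No separate step; Equation 5 is already in terms of rewards |
| Pass to policies | Change-of-measure lemma, used twice (Lemma A-13-2) | One Cauchy–Schwarz inequality |
| Remove the learned policy's coverage | Complete a square | Same |

### 3.2 Problem Setting

Let $x\sim\rho$ be a review together with its context, and let responses range over a countable set. For a policy $\pi$, write $\mathbb E_\pi$ for expectation over $x\sim\rho$ and $y\sim\pi(\cdot|x)$. Given the true reward $r^*$ and the reference policy $\pi_{\rm ref}$, define

$$\mathcal V(\pi)=\mathbb E_\pi[r^*],\qquad C^\pi=\mathbb E_\pi\Big[\frac1{\pi_{\rm ref}}\Big],\qquad \mathbb D_{\rm KL}[\pi\|\pi_{\rm ref}]=\mathbb E_\pi\Big[\log\frac{\pi}{\pi_{\rm ref}}\Big].$$

A comparison $z=(x,a,b)$ consists of $x\sim\rho$ and two independent responses $a,b\sim\pi_{\rm ref}(\cdot|x)$. Put $\Delta_r(z)=r(x,a)-r(x,b)$ and $\sigma(u)=1/(1+e^{-u})$. The data are $n$ independent labeled comparisons $(z_i,h_i)$. Under the Bradley–Terry model, the label $h_i\in\{\pm1\}$ has probability $\sigma(h_i\Delta_{r^*}(z_i))$ given $z_i$.

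Each policy in a finite class $\Pi$ has an implicit reward. These rewards form a class $\mathcal R_\Pi$ with at most $|\Pi|$ members. The estimate $\hat r$ maximizes the likelihood

$$L(r)=\prod_{i=1}^n\sigma\big(h_i\Delta_r(z_i)\big)$$

over $\mathcal R_\Pi$, and the learned policy $\hat\pi$ maximizes

$$J(\pi)=\mathbb E_\pi[\hat r]-\beta\,\mathbb D_{\rm KL}[\pi\|\pi_{\rm ref}]-\lambda C^\pi. \tag{1}$$

*Remarks:* Equation 1 is the objective that defines $\hat\pi$ in the detailed description of Wang and Ge's theorem (their Appendix A-12). Their main text refers to the practical training loss, their Equation 4, for which Equation 1 is their theoretical substitute. The theorem has to be read with that substitution: Appendix A-3 shows that the bound can fail for the practical loss itself.

### 3.3 Theoretical Guarantee

The two assumptions below are those of Wang and Ge, and are written out in Appendix A-1.

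**Theorem 3.3.** Assume realizability and bounded rewards. Let $\beta\ge0$, $\lambda>0$, $\delta\in(0,1)$ and $B=4\cosh(R/2)$. On an event of probability at least $1-\delta$, every policy $\pi^*$ satisfies

$$\mathcal V(\pi^*)-\mathcal V(\hat\pi)\le B\sqrt{\frac{2C^{\pi^*}\log(|\Pi|/\delta)}{n}}+(\beta+\lambda)C^{\pi^*}+\frac{B^2\log(|\Pi|/\delta)}{2n\lambda}. \tag{2}$$

*Remarks:* Theorem 3.4.3 of Wang and Ge is Equation 2 with $(1+e^R)^2$ in place of $B$. It follows for every $R\ge 0$, because

$$B=2e^{-R/2}(1+e^R)\le(1+e^R)^2.$$

The proof uses the optimality of $\hat\pi$ only through $J(\hat\pi)\ge J(\pi^*)$. If $J$ is maximized over a restricted set of policies, the bound therefore holds for all comparators in that set.

## 4. COMPARATIVE EVALUATION

The proofs closest to ours are those of Wang and Ge (2026) and Huang et al. (2024). Both leave the probabilistic work to a general theorem, and a fair comparison must count the proof of that theorem. Lemma A-2-1 does this work in full. It also covers the conversion to reward error, which occupies two further lemmas in Wang and Ge's paper.

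Our proof needs one hyperbolic identity, elementary scalar inequalities, a union bound, nonnegativity of the KL divergence, and one Cauchy–Schwarz inequality. It invokes no concentration theorem and no inequality between statistical distances.

The smaller constant is a by-product. Wang and Ge pass through differences of preference probabilities, which are very small where the sigmoid is flat, and their constant grows like $e^{2R}$. Ours grows like $e^{R/2}$. At $R=3$ the two constants are about $445$ and $9.4$.

## 5. CONCLUSION AND DISCUSSION

### 5.1 Research Contribution

We proved Wang and Ge's coverage guarantee from one short lemma, under the same assumptions and with a smaller constant. The same calculation gives their companion bound for Direct Preference Optimization (DPO; Rafailov et al. 2023), which they prove separately.

### 5.2 Practical Implication

The guarantee applies to the penalty $\lambda\mathbb E_\pi[1/\pi_{\rm ref}]$. An implementation that adds a log-density term to the DPO loss does not automatically inherit it. This distinction does not bear on Wang and Ge's empirical findings.

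### 5.3 Future Work

It would be useful to know which weaker guarantee the practical loss satisfies. Another question is whether an equally short proof exists when the true reward is only approximately realizable.

# Appendix A-1

This appendix states the assumptions and derives Theorem 3.3 from the lemma in Appendix A-2.

**Assumption A-1-1** (Realizability). Some $r\in\mathcal R_\Pi$ has $\Delta_r=\Delta_{r^*}$.

**Assumption A-1-2** (Bounded reward). The reward $r^*$ and all members of $\mathcal R_\Pi$ take values in $[0,R]$.

Wang and Ge phrase realizability as membership in $\Pi$ of the optimal regularized policy. The implicit reward of that policy is $r^*$ up to a function of $x$, which gives Assumption A-1-1. This is also the form in which their Lemma A-13-1 uses the assumption.

Throughout, write

$$d_r=\Delta_r-\Delta_{r^*},\qquad \varepsilon=B\sqrt{2\log(|\Pi|/\delta)/n},$$

and let $\mathbb E_z$ denote expectation over a fresh comparison.

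*Proof of Theorem 3.3.* By Lemma A-2-1, $\mathbb E_z[d_{\hat r}^2]\le\varepsilon^2$ with probability at least $1-\delta$. Work on this event, which does not depend on $\pi^*$.

We may assume $C^{\pi^*}<\infty$. Since $\log(\pi/\pi_{\rm ref})\le1/\pi_{\rm ref}$, every policy has $0\le\mathbb D_{\rm KL}[\pi\|\pi_{\rm ref}]\le C^\pi$. Hence $J(\hat\pi)\ge J(\pi^*)$ gives $C^{\hat\pi}<\infty$ and

$$\mathbb E_{\pi^*}[\hat r]-\mathbb E_{\hat\pi}[\hat r]\le(\beta+\lambda)C^{\pi^*}-\lambda C^{\hat\pi}. \tag{3}$$

Having finite coverage, both policies almost surely stay in the support of $\pi_{\rm ref}$. On that support define

$$w(x,a)=\frac{\hat\pi(a|x)-\pi^*(a|x)}{\pi_{\rm ref}(a|x)}.$$

Given $x$, this weight has mean zero and is independent of $b$. The terms of $d_{\hat r}$ that involve $b$ therefore contribute nothing to $\mathbb E_z[w\,d_{\hat r}]$. Using also $(p-q)^2\le p+q$ for $p,q\in[0,1]$, we get

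$$\mathbb E_z[w\,d_{\hat r}]=\mathbb E_{\hat\pi}[\hat r-r^*]-\mathbb E_{\pi^*}[\hat r-r^*],\qquad \mathbb E_z[w^2]\le C^{\pi^*}+C^{\hat\pi}.$$

Consequently,

$$\mathcal V(\pi^*)-\mathcal V(\hat\pi)=\mathbb E_z[w\,d_{\hat r}]+\mathbb E_{\pi^*}[\hat r]-\mathbb E_{\hat\pi}[\hat r]$$

(Cauchy–Schwarz and Equation 3)

$$\le\varepsilon\sqrt{C^{\pi^*}+C^{\hat\pi}}+(\beta+\lambda)C^{\pi^*}-\lambda C^{\hat\pi} \tag{4}$$

(since $\sqrt{s+t}\le\sqrt s+\sqrt t$ and $\varepsilon\sqrt t-\lambda t\le\varepsilon^2/(4\lambda)$)

$$\le\varepsilon\sqrt{C^{\pi^*}}+(\beta+\lambda)C^{\pi^*}+\frac{\varepsilon^2}{4\lambda}.$$

This is Equation 2. ∎

The case $\lambda=0$ is the objective that Wang and Ge use to analyze DPO. The next statement implies their Theorem A-12-1.

**Corollary A-1-1.** Under the same assumptions with $\lambda=0$, on an event of probability at least $1-\delta$, every policy $\pi^*$ satisfies

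$$\mathcal V(\pi^*)-\mathcal V(\hat\pi)\le\varepsilon\sqrt{C^{\pi^*}+\sup_\pi C^\pi}+\beta C^{\pi^*}.$$

*Proof.* There is nothing to prove if the right side is infinite. Otherwise the derivation of Equation 4 applies with $\lambda=0$. ∎

# Appendix A-2

This appendix proves the one supporting lemma.

**Lemma A-2-1.** Under Assumptions A-1-1 and A-1-2, $\mathbb E_z[d_{\hat r}^2]\le\varepsilon^2$ with probability at least $1-\delta$.

*Proof.* We have $\sigma(u)=e^{u/2}/(2\cosh\frac u2)$ and $\cosh\frac u2\cosh\frac v2=\cosh^2\frac{u+v}4+\sinh^2\frac{u-v}4$. Thus, for $u,v\in[-R,R]$,

$$\frac{\sqrt{\sigma(u)\sigma(v)}}{\sigma\big(\frac{u+v}2\big)}=\sqrt{1-\frac{\sinh^2\frac{u-v}4}{\cosh\frac u2\cosh\frac v2}}\le1-\frac{(u-v)^2}{2B^2}. \tag{5}$$

The inequality uses $\sqrt{1-t}\le1-t/2$, $\sinh^2t\ge t^2$ and $16\cosh\frac u2\cosh\frac v2\le B^2$.

Fix $r\in\mathcal R_\Pi$, and let $m=(r+r^*)/2$ be the midpoint reward, which need not belong to $\mathcal R_\Pi$. Condition on $z_1,\dots,z_n$. Each of $L(r)$, $L(m)$ and $L(r^*)$ is then a probability mass function of the label vector $h\in\{\pm1\}^n$, and $L(r^*)$ is the true one. Therefore

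$$\Pr\big[L(r)\ge L(r^*)\,\big|\,z_1,\dots,z_n\big]=\sum_{h:\,L(r)\ge L(r^*)}L(r^*)\le\sum_h\sqrt{L(r)L(r^*)}$$

(Equation 5 in each factor, with $u=h_i\Delta_r(z_i)$ and $v=h_i\Delta_{r^*}(z_i)$)

$$\le\sum_hL(m)\prod_{i=1}^n\Big(1-\frac{d_r(z_i)^2}{2B^2}\Big)=\prod_{i=1}^n\Big(1-\frac{d_r(z_i)^2}{2B^2}\Big).$$

The factors are positive by Equation 5. Averaging over the independent $z_i$ gives

$$\Pr[L(r)\ge L(r^*)]\le\Big(1-\frac{\mathbb E_z[d_r^2]}{2B^2}\Big)^n\le\exp\Big(-\frac{n\,\mathbb E_z[d_r^2]}{2B^2}\Big).$$

This is at most $\delta/|\Pi|$ whenever $\mathbb E_z[d_r^2]>\varepsilon^2$. By the union bound, with probability at least $1-\delta$, no such $r$ has $L(r)\ge L(r^*)$. Realizability gives $L(\hat r)\ge L(r^*)$, so on this event $\mathbb E_z[d_{\hat r}^2]\le\varepsilon^2$. ∎

# Appendix A-3

This appendix justifies the remark in Section 3.2 and is not used in the proof. With the exact data density $\pi_{\rm ref}$ as the density estimate, the practical objective in Wang and Ge's Equation 4 is

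$$F_n(\pi)=\frac1n\log L\Big(\beta\log\frac\pi{\pi_{\rm ref}}\Big)+\lambda\,\mathbb E_\pi[\log\pi_{\rm ref}].$$

We show that its maximizer over $\Pi$ can violate Equation 2 for any constant $B$ that does not depend on $n$.

Take one review and two responses $y_1,y_2$. Set

$$\pi_{\rm ref}=(1/3,\,2/3),\qquad r^*=(\gamma,0),\qquad \gamma=1/20,\qquad \beta=\lambda=\gamma^2.$$

Let $\Pi$ be any fixed finite class of full-support policies that contains $\pi_{\rm ref}$. In particular, we may include the optimal regularized policy, so that realizability holds. After constant shifts, the finitely many implicit rewards lie in some $[0,R]$.

Let $t_\pi$ be the value of $\beta\log(\pi/\pi_{\rm ref})$ at $y_1$ minus its value at $y_2$. The two sampled responses differ with probability $4/9$. By the law of large numbers, $F_n(\pi)$ converges, up to a constant independent of $\pi$, to

$$F(\pi)=\tfrac49f(t_\pi)-\lambda\,\pi(y_1)\log2,\qquad f(t)=\sigma(\gamma)\log\sigma(t)+\sigma(-\gamma)\log\sigma(-t).$$

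Since $f'(t)=\sigma(\gamma)-\sigma(t)$ and $0<\sigma'\le1/4$, we have $f(t)-f(0)\le f(\gamma)-f(0)\le\gamma^2/8$. Every $\pi\in\Pi$ with $\pi(y_1)\ge1/2$ therefore satisfies

$$F(\pi)-F(\pi_{\rm ref})\le\gamma^2\Big(\frac1{18}-\frac{\log2}6\Big)<0.$$

With probability tending to one, the maximizer of $F_n$ thus puts mass below $1/2$ on $y_1$. Against any comparator with $\pi^*(y_1)\ge0.9$, its performance gap exceeds $0.4\gamma=0.02$. However, $C^{\pi^*}\le3$, so the right side of Equation 2 converges to a limit of at most $6\gamma^2=0.015$. ∎
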